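# Hilberg's law in the Random Language Model on a critical tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the past of a text reveals about its future in the Random Language Model (RLM), with normalized rule weights and with the document generated as one critical tree. The grammar is quenched and only the words are observed. The number of hidden symbols $N$ tends to infinity at fixed $x=\tilde\epsilon_d\log N$, and all results hold with probability tending to one.

In the frozen phase $x<1/8$, if the alphabet size $T$ diverges and the surface temperature vanishes, the mutual information between the past and the next $K$ words is $(A+o(1))\sqrt K$, uniformly in $K\ge\log^3N$. This is Hilberg's law. The amplitude $A$ is explicit and diverges at $x=1/8$. For $x>1/8$, if $T$ is at most a small power of $N$, the same information tends to zero for every $K$ polynomial in $N$. For slowly growing alphabets and polynomial contexts, Hilberg's law therefore begins exactly at the freezing transition. When each hidden symbol has its own word, growth of order $\sqrt K$ as $K\to\infty$ persists throughout $1/8<x<1/3$.

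## I. INTRODUCTION

Three statistical laws are commonly attributed to written language. Those of Zipf and Heaps concern how often words occur, and they survive if a text is shuffled. The third concerns word order. Reanalysing Shannon's guessing experiments [1], Hilberg [2] proposed that the entropy of $K$ consecutive symbols contains a term proportional to $\sqrt K$. This subextensive term is the predictive information [3], and it is bounded for every finite-state source. Measurements with Large Language Models find that code length is still falling at contexts of $10^4$ characters [4], and the rate of this decay enters theories of neural scaling [5, 6].

The Random Language Model [7] asks which laws of this kind hold for a typical context-free grammar. Ref. [8] questioned whether the model has a phase transition. Refs. [9, 10] identified its scaling limit and, in a semi-annealed approximation, a transition at $x=1/8$ where the use of hidden rules freezes. To discuss context length, Ref. [9] named two options: treat a document as a single tree, or mix grammars across documents. It followed the second, assuming that the latent variable attached to a rule is observed whenever the rule is used.

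Here we take the first option, with no assumption that anything hidden can be observed.

A stack whose height performs an unbiased random walk is known to be able to carry information of order $\sqrt K$, as in coloured Motzkin chains [11] and related pushdown automata [12]. In the Motzkin chains, however, the output displays each push and pop. In the RLM all branching rules have positive probability, so every string admits every tree. The question is whether the stack can be seen through this ambiguity. Related work concerns two-point correlations of grammars [13], ambiguity in a layered ensemble [14], and the competition between a preferred pairing and the entropy of alternatives in RNA [15].

We prove that the stack is visible in the frozen phase, and we compute the information it carries. We also prove that above freezing, on a small alphabet, it is invisible at every polynomial scale. The freezing transition is thus a transition in the long-range memory of the text itself.

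### A. Roadmap

After defining the model and stating the results, we bound the predictive information in terms of the ancestral line of one word (Sec. II). We evaluate these bounds in the frozen regime (Sec. III). Above freezing, we replace the grammar by an exactly equivalent one with weak emissions and renormalize it (Sec. IV). We then treat large vocabularies (Sec. V). Estimates on the random weights are proved in the appendices.

### B. Model definition

We use model P of Refs. [7, 9]. There are $N$ hidden symbols and $T$ observable symbols, called words. The rules $a\to bc$ and $a\to B$ have probabilities
$$
M_{abc}=\frac{e^{X_{abc}}}{Z_a},\qquad Z_a=\sum_{b,c}e^{X_{abc}},\qquad O_{aB}=\frac{e^{Y_{aB}}}{\sum_{B'}e^{Y_{aB'}}}.
$$
The $X$ and $Y$ are independent centred Gaussians with variances $1/(2\tilde\epsilon_d)$ and $1/(2\tilde\epsilon_s)$, and $x=\tilde\epsilon_d\log N>0$ is fixed. Tree shapes come from the critical branching process: each node is a leaf with probability $p_E=1/2$ and otherwise has two children.

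The bulk of one very large tree is described by the following infinite tree [16]. Let $\xi_t$, $t\in\mathbb Z$, be iid with $\mathbb P(\xi_t=j)=2^{-j-1}$ for $j\ge0$. In the preorder list of nodes, leaf $t$ is immediately preceded by $\xi_t$ branching nodes. These are the nodes whose leftmost leaf is $t$.

Let $v_0$ be leaf $0$. Its ancestors $v_1,v_2,\dots$ form the *spine*. Reading the list backwards from a node, one meets either its parent or a complete subtree followed by its parent. Hence the sides $d_i$ on which $v_{i-1}$ is attached to $v_i$ are iid uniform, and the subtrees hanging off the spine are iid branching processes. The sides and the left-hanging trees are functions of $\xi_{\le0}$. The sequence of right-hanging trees is a function of $\xi_{>0}$.

The number of leaves $\ell$ of one such tree has generating function $1-\sqrt{1-z}$, so $\mathbb P(\ell>n)=\binom{2n}{n}4^{-n}\asymp(1+n)^{-1/2}$. Let $m_K$ be the number of right-hanging trees that meet $\{1,\dots,K\}$. Then
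$$
\mathbb E m_K=\sum_{n<K}\binom{2n}{n}4^{-n}\sim2\sqrt{K/\pi},\qquad \mathbb P(m_K>g\sqrt K)\le Ce^{-cg}. \tag{1}
$$
The first formula follows from the renewal generating function $(1-z)^{-1/2}$. The second holds because a single tree with at least $K$ leaves ends the count. Throughout, $C$ and $c$ are positive constants that depend at most on $x$, and logarithms are natural.

To label the tree, put any symbol at $v_n$, generate downwards with $M$, and let $n\to\infty$. Since $M>0$, the limit exists and forgets the initial symbol. The label $\sigma_i$ of $v_i$ is independent of the shape below $v_i$. Its law $\rho$ is stationary for $P=(P_L+P_R)/2$, where $P_L(a,b)=\sum_cM_{abc}$ and $P_R(a,c)=\sum_bM_{abc}$.

The leaves emit through $O$ a stationary text $(w_t)_{t\in\mathbb Z}$. All entropies are computed at fixed grammar. Write $w^-=(w_t)_{t\le0}$ and $w^+=(w_1,\dots,w_K)$. The predictive entropy is $\mathcal L(K)=H(w_0\mid w_{-K},\dots,w_{-1})$, and it decreases to the entropy rate $\mathcal L_\infty$. The predictive information is
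$$
I(K)=I(w^-;w^+)=H(w^+)-K\mathcal L_\infty=\sum_{j=0}^{K-1}\big(\mathcal L(j)-\mathcal L_\infty\big). \tag{2}
$$

### C. Results

**Theorem 1 (frozen regime).** Fix $x<1/8$. Let $N\to\infty$, $T\to\infty$ and $\tilde\epsilon_s\to0$, at any relative rates. With $\psi$ the digamma function, put
$$
A(x)=\frac4{\sqrt\pi}\Big[\psi(1)-\psi\big(1-\sqrt{8x}\big)+\log2\Big].
$$
Then, in probability over the grammar,
$$
\sup_{K\ge\log^3N}\left|\frac{I(K)}{\sqrt K}-A(x)\right|\to0,\qquad 
\sup_{K\ge\log^3N}\left|\sqrt K\,\big(\mathcal L(K)-\mathcal L_\infty\big)-\frac{A(x)}2\right|\to0 .
$$

The suprema are over unbounded $K$, so the law holds for one fixed finite grammar at arbitrarily long contexts.

**Theorem 2 (above freezing).** For each $x>1/8$ there is $c>0$ with the following property. If $T\le N^{c}$, and $\tilde\epsilon_s$ is arbitrary, then with probability tending to one
$$
I(K)\le N^{-c}\Big(1+e^{-(\log N)^{3/2}}\sqrt K\Big)\qquad\text{for all }K\ge1 .
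$$

In particular, suppose that $T\to\infty$, $T=N^{o(1)}$ and $\tilde\epsilon_s\to0$, and let $K$ be any fixed positive power of $N$. Then $I(K)\sim A(x)\sqrt K$ for $x<1/8$, whereas $I(K)\to0$ for $x>1/8$.

A large vocabulary changes the picture.

**Theorem 3 (one word per symbol).** Let $T=N$, let $O$ be the identity matrix, and fix $1/8<x<1/3$. With probability tending to one,
$$
0<\liminf_{K\to\infty}\frac{I(K)}{\sqrt K}\le\limsup_{K\to\infty}\frac{I(K)}{\sqrt K}<\infty .
$$

## II. INFORMATION CARRIED BY THE SPINE

We use two elementary facts. A conditional entropy is at most the mean length of any code for the variable. Also, for discrete $U,V$ of finite entropy,
$$
I(K)\ge I(U;V)-H(U\mid w^-)-H(V\mid w^+). \tag{3}
$$

Let $r_i$ be the rule used at $v_i$, and call $\omega_i=(d_i,r_i)$ the $i$th *step*. Put
$$
h_M=\mathbb E[-\log M(r_1)]=\sum_a\rho(a)H(M_a).
$$
Cut the spine into segments of $n$ steps. Let $w^+_{[j]}$ and $w^-_{[j]}$ be the strings produced by the right-hanging and left-hanging trees of segment $j$. Define
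$$
\Delta_n^\pm=H(\omega_1,\dots,\omega_n\mid\sigma_n,w^\pm_{[1]}).
$$

**Proposition 4.** Let $\bar\nu=2\,\mathbb Em_K$. For every grammar with $M>0$ and $N\ge2$, and every $n\ge2$,
$$
I(K)\le\bar\nu(h_M+\log2)+\log(eN\bar\nu), \tag{4}
$$
$$
I(K)\ge\bar\nu(h_M+\log2)-\Big(\frac{\bar\nu}n+1\Big)\big(\Delta_n^++\Delta_n^-+C\log n\big)-Cn\log N-2\log(e\bar\nu). \tag{5}
$$

*Proof.* Let $v_\nu$ be the spine node whose hanging tree contains leaf $K$, and let $W=(\omega_1,\dots,\omega_\nu)$. Then $\mathbb E\nu=\bar\nu$ and $H(\nu)\le\log(e\bar\nu)$.

For fixed $j$, the first $j$ steps have probability $p=\rho(\sigma_j)\prod_{i\le j}\frac12M(r_i)$. The event $\{\nu\ge i\}$ depends only on the shape below $v_{i-1}$, so it is independent of $\omega_i$. Likewise $\{\nu=i\}$ is independent of $\sigma_i$. Therefore
$$
\mathbb E[-\log p(W)]=H(\rho)+\bar\nu(h_M+\log2).
$$
Since $\mathbb P(W=\omega)\le p(\omega)$, this is a lower bound on $H(W)$. Coding $\nu$ first shows that $H(W)$ exceeds it by at most $H(\nu)$. Given $W$, the strings $w^-$ and $w^+$ are independent. Hence $I(K)\le H(W)$, which gives (4).

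For (5), apply (3) with $U=V=W$. Put $J=\lceil\nu/n\rceil$, and code $W$ given $w^+$ in three stages.

1. Give $\nu$ and the steps of $W$ in segment $J$. This costs at most $H(\nu)+n\log(2N^3)$.
2. Give the lengths of the strings $w^+_{[j]}$ for $j<J$. This locates them inside $w^+$.
3. For $j=J-1,\dots,1$, code segment $j$ by its conditional law given $\sigma_{jn}$ and $w^+_{[j]}$.

The tail of $\ell$ gives $\mathbb E\log(1+|w^+_{[1]}|)\le C\log n$, so each length has entropy at most $C\log n$. Code lengths are nonnegative, so in stages 2 and 3 we may sum over $j\le J$. The event $\{j\le J\}$ is independent of the steps and words of segment $j$. These two stages therefore cost at most $\mathbb EJ\,(\Delta_n^++C\log n)$. The same code works given $w^-$. ∎

## III. FROZEN REGIME

Put $\alpha=\sqrt{8x}<1$. Each row of $M$ is the Gibbs measure of a frozen Random Energy Model. Appendix A proves the following.

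**Lemma 5.** Under the hypotheses of Theorem 1, with expectations over the grammar,
$$
\mathbb EH(M_1)\to\psi(1)-\psi(1-\alpha),\qquad \mathbb E\sum_{b,c}M_{1bc}\log^2M_{1bc}\le C,\qquad \mathbb E\sum_B\min(O_{1B},O_{2B})\to0 .
$$

### A. Averages along the spine

We need these averages under $\rho$, which itself depends on the grammar. We use an exploration argument of the kind employed for sparse random chains in Ref. [17].

A *random path* repeatedly draws a rule from the current row and moves to a uniformly chosen child. Fix $D$. Let $\varphi$ be a function of two independent random paths of length $D$ from the same symbol. It may depend on their sides, on the ranks of their rules within each row, and on the sorted rows of $M$ and the rows of $O$ at the symbols visited.

Let $f(a)$ be the mean of $\varphi$ at fixed grammar when the paths start at $a$. Let $\bar f$ be its overall mean in the *ideal* grammar, in which every rule leads to two new symbols with independent rows.

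**Lemma 6.** If $|\varphi|\le\log^3N$, then $\sum_a\rho(a)f(a)-\bar f\to0$ in probability.

*Proof.* Given its sorted entries, a row assigns them to the pairs $(b,c)$ by a uniform permutation. Reveal the two children of a rule when a path first uses it. Call a revealed child a *collision* if that symbol has already been seen. In $s\le\sqrt N$ steps, each child is a collision with conditional probability $O(s/N)$. Thus one collision occurs with probability $O(s^2/N)$, and two occur with probability $O(s^4/N^2)$.

We first show that $\max\rho\le N^{-1/5}$ with probability tending to one. If $\rho(b)>N^{-1/5}$, the mean return time to $b$ is below $N^{1/5}$. Put $s=\lceil4N^{1/5}\rceil$. A path from $b$ then returns within $s$ steps with probability at least $1/2$, whichever side it takes first. Two independent paths starting on opposite sides both return with probability at least $1/4$. This produces two distinct cycles in the explored graph, which requires two collisions. Summing over $b$ gives
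$$
\mathbb P(\max\rho>N^{-1/5})=O(N\cdot s^4/N^2)\to0 .
$$

Now let $t=\lceil\log^2N\rceil$. To compute the first two moments of $P^tf(a)$, run two independent paths of length $t$ from $a$, and evaluate $\varphi$ from each endpoint. Until a collision, the exploration agrees with that of the ideal grammar. There the two evaluations are independent unless the paths take the same $t$ sides. Hence
$$
\mathbb E\big(P^tf(a)-\bar f\big)^2=O\big(\log^6N\,(t^2/N+2^{-t})\big).
$$
Finally, $\rho P^t=\rho$ implies
$$
\Big(\sum_a\rho(a)f(a)-\bar f\Big)^2\le\max\rho\cdot\sum_a\big(P^tf(a)-\bar f\big)^2 ,
$$
and the last sum has polylogarithmic mean. ∎

By Lemmas 5 and 6, $h_M\to\psi(1)-\psi(1-\alpha)$ in probability. Moreover, $\mathbb E\log^2M(r_1)\le C$ for a set of grammars of probability tending to one.

### B. One word identifies its ancestry

**Lemma 7.** For fixed $n$, $\Delta_n^\pm\le h_M+3\log2+o(1)$ in probability.

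*Proof.* By symmetry it suffices to consider $\Delta_n^+$. Let $i_0$ be the lowest index in $\{1,\dots,n\}$ with a right-hanging tree, or $n+1$ if there is none. Then $H(i_0)\le2\log2$. Once the higher steps are known, the steps below $i_0$ can be coded downwards with mean length at most $h_M\sum_{i\ge1}2^{-i}=h_M$.

If $i_0\le n$, let $\gamma$ be the sequence of rules and sides leading from $v_n$ to leaf $1$. It determines $\omega_{i_0},\dots,\omega_n$. We recover it from $\sigma_n$ and $w_1$.

Let $\Gamma_a$ be the set of paths from $a$, of length between $1$ and $D$, whose rules all have probability at least $\vartheta$. Given the sides of $\gamma$, each of its first $D$ labels has law at most $2^D\rho$. Markov's inequality gives
$$
\mathbb P(i_0\le n,\ \gamma\notin\Gamma_{\sigma_n})\le\mathbb P(i_0\le n,\ |\gamma|>D)+\frac{D2^Dh_M}{\log(1/\vartheta)} .
$$
The first term does not depend on the grammar. Both terms become arbitrarily small on choosing $D$ large and then $\vartheta$ small.

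Let $e(\gamma')$ denote the last symbol of a path $\gamma'$. Guess the $\gamma'\in\Gamma_{\sigma_n}$ that maximizes $O_{e(\gamma')w_1}$. The probability of a wrong guess with $\gamma\in\Gamma_{\sigma_n}$ is at most
$$
\sum_a\rho(a)\sum_{\gamma'\ne\gamma''\in\Gamma_a}\ \sum_B\min\big(O_{e(\gamma')B},O_{e(\gamma'')B}\big). \tag{6}
$$
Each member of $\Gamma_a$ is a prefix of a random path with probability at least $(\vartheta/2)^D$. Take $\varphi$ to be the sum of the overlaps $\sum_B\min(\cdot,\cdot)$ over distinct pairs of prefixes, one from each random path. In the ideal grammar, distinct paths end at independent rows of $O$. Lemmas 5 and 6 therefore show that (6) tends to zero in probability.

The total error probability $p_{\rm err}$ can thus be made arbitrarily small. Flag an error at cost $\log2$, and in that case code all $n$ steps downwards. By Cauchy–Schwarz, this adds at most $n\,[p_{\rm err}\,\mathbb E\log^2(2/M(r_1))]^{1/2}$. ∎

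*Proof of Theorem 1.* By (1), $\bar\nu\sim4\sqrt{K/\pi}$. Divide (4) and (5) by $\sqrt K$ and insert Lemma 7. For fixed $n$,
$$
\sup_{K\ge\frac12\log^3N}\left|\frac{I(K)}{\sqrt K}-A(x)\right|\le\frac{C\log n}{n}+o(1)
$$
in probability. Since $n$ is arbitrary, the first claim follows.

For the second, put $j=\lceil sK\rceil$ with $s>0$ small. Because $\mathcal L$ is nonincreasing, (2) gives
$$
\frac{I(K+j)-I(K)}{j}\le\mathcal L(K)-\mathcal L_\infty\le\frac{I(K)-I(K-j)}{j}.
$$
Apply the first claim and let $s\to0$. ∎

## IV. TRANSITION AND BABBLING REGIMES

For $x>1/8$, each step of the spine transmits little information. Adding these contributions would give only $N^{-c}\sqrt K$, which is large at polynomial $K$. We must also use the fact that a reader cannot tell where the hanging trees begin.

### A. An equivalent grammar with weak emissions

For functions on the hidden symbols, write $\langle f\rangle$ for the uniform average and $\|f\|$ for the supremum norm. Define
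$$
M(f,g)(a)=\sum_{b,c}M_{abc}f(b)g(c),\qquad M^\circ(f,g)=M(f,g)-\langle M(f,g)\rangle .
$$
Appendix B proves the following.

**Lemma 8.** For $x>1/8$ there are $\eta\in(0,1)$ and an integer $k_0\ge1$ such that, with probability tending to one, both statements below hold for all functions.

(i) $\big\langle|M(f,g)-\langle f\rangle\langle g\rangle|\big\rangle\le N^{-2\eta}\|f\|\|g\|$.

(ii) If each $f_{i+1}$ equals $M^\circ(f_i,g_i)$ or $M^\circ(g_i,f_i)$, then $\|f_{k_0}\|\le N^{-\eta}\|f_0\|\prod_{i<k_0}\|g_i\|$.

Put $\kappa=2^{-k_0-3}\eta$ and $\theta=N^{-2\kappa}$, and assume $T\le N^{\kappa/2}$. Let $\mu(B)=N^{-1}\sum_aO_{aB}$. By Hoeffding's inequality, $\min\mu\ge1/(2T)$ with probability tending to one. For the rest of this section, fix a grammar with this property and those of Lemma 8, with $N$ large.

**Proposition 9.** The text has the same law as the text of a grammar with countably many labels, on the same random tree, with two properties.

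(a) Every label emits each word $B$ with probability between $(1-\theta)\mu(B)$ and $(1+\theta)\mu(B)$.

(b) At every branching, whatever the parent label, both children receive a fixed *blank* label with probability at least $1/2$.

*Proof.* We expand the word probabilities in centred functions, and then realize the expansion with positive rule probabilities.

*Terms.* A *term* is a word $B$, or a pair $(\tau,\tau')$ whose entries are terms or the empty symbol $\star$, not both $\star$. Sizes are given by $|\star|=0$, $|B|=1$ and $|(\tau,\tau')|=1+|\tau|+|\tau'|$. Set
$$
u_\star=1,\qquad u_B(a)=\frac{O_{aB}}{\mu(B)}-1,\qquad u_{(\tau,\tau')}=M^\circ(u_\tau,u_{\tau'}),\qquad c_{\tau\tau'}=\langle M(u_\tau,u_{\tau'})\rangle .
$$
Every $u_\tau$ with $\tau\ne\star$ has average zero.

A term is a tree with $|\tau|$ nodes. It contains at least $2^{-k_0-1}|\tau|-1$ disjoint downward chains of $k_0$ internal nodes. To find them, repeatedly remove a subtree of height exactly $k_0$, which has fewer than $2^{k_0+1}$ nodes and contains such a chain.

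Apply Lemma 8(ii) on these chains. Elsewhere use $\|M^\circ(f,g)\|\le2\|f\|\|g\|$ and $\|u_B\|\le2T$. This gives $\|u_\tau\|\le N^\eta(2TN^{-4\kappa})^{|\tau|}$. By Lemma 8(i),
$$
|c_{\tau\tau'}|\le(2TN^{-4\kappa})^{|\tau|+|\tau'|}\qquad\text{for }(\tau,\tau')\ne(\star,\star). \tag{7}
$$

*Expansion.* For a finite shape carrying words $w$, let $F(a)$ be the probability of $w$ from root label $a$, divided by $\prod_t\mu(w_t)$. Then $F=f(\star)+\sum_\tau f(\tau)u_\tau$, with coefficients defined recursively as follows. Coefficients not listed are zero.

At a leaf carrying the word $w$, take $f(\star)=1$ and $f(B)=\mathbf 1_{B=w}-\mu(B)$. This is valid because $\sum_B\mu(B)u_B=0$. At a branching, $F=M(F_1,F_2)$, so we may take
$$
f(\star)=f_1(\star)f_2(\star)+\sum_{(\tau,\tau')\ne(\star,\star)}c_{\tau\tau'}f_1(\tau)f_2(\tau'),\qquad f\big((\tau,\tau')\big)=f_1(\tau)f_2(\tau'). \tag{8}
$$

*The new grammar.* Its labels are the blank and the pairs $(s,\tau)$, where $s=\pm1$ and $\tau$ is a term. The label $(s,B)$ emits $w$ with probability $\mu(w)[1+s\theta(\mathbf 1_{B=w}-\mu(B))]$. All other labels emit from $\mu$. This gives (a).

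The *move* $(s,\tau,\tau')$ labels two children as follows. If neither entry is $\star$, they receive $(s',\tau)$ and $(ss',\tau')$, where $s'$ is a fresh uniform sign. If one entry is $\star$, that child is blank and the other receives its term with sign $s$.

Every label makes the move $(\operatorname{sign}c_{\tau\tau'},\tau,\tau')$ with probability $|c_{\tau\tau'}|\theta^{-|\tau|-|\tau'|}$. A label $(s,(\tau,\tau'))$ also makes the move $(s,\tau,\tau')$ with additional probability $\theta$. With the remaining probability both children are blank.

There are at most $4(4T)^j$ pairs of total size $j$. By (7), the total probability of a move is at most
$$
\theta+4\sum_{j\ge1}\big(8T^2N^{-2\kappa}\big)^j\le\tfrac12 .
$$
This gives (b).

*Equivalence.* We claim that the density of the words is $f(\star)$ from a blank root, and $f(\star)+s\theta^{|\tau|}f(\tau)$ from a root $(s,\tau)$. This holds at leaves. If it holds for both children, the move $(s,\tau,\tau')$ yields the mean density
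$$
f_1(\star)f_2(\star)+s\,\theta^{|\tau|+|\tau'|}f_1(\tau)f_2(\tau').
$$
Averaging over moves and comparing with (8) proves the claim.

Since $f(\star)=\langle F\rangle$, a blank root reproduces the original grammar with a uniform root. Apply this at $v_n$ and let $n\to\infty$. The new grammar forgets its root label by (b). ∎

### B. Blocks

From now on we use the new grammar. Give each branching node an independent uniform seed, which determines the children's labels from the parent's. By (b), we can arrange that seeds below $1/2$ always produce two blanks. Call these nodes *resetting*. Let $\zeta_t$ consist of $\xi_t$ and the seeds of those $\xi_t$ nodes. The $\zeta_t$ are iid and determine all labels.

Consider a block $\mathcal B=(t,t+L]$ of positions. Its *state* $\Lambda(\mathcal B)$ is the list of root labels of the maximal subtrees whose leaves lie in $\mathcal B$. Let $p_L$ be the law of the state and $k(\mathcal B)$ its length. This length depends only on the $\xi$'s in $\mathcal B$. Each maximal subtree hangs off the spine of leaf $t$ or that of leaf $t+L+1$. By (1) and mirror symmetry,
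$$
\mathbb P\big(k(\mathcal B)>g\sqrt L\big)\le Ce^{-cg}. \tag{9}
$$

Let $E_{k,L}$ be the event that $k$ independent trees have $L$ leaves in total. For $1\le k\le L$, the hitting-time theorem and the entropy lower bound on binomial coefficients give
$$
\mathbb P(E_{k,L})=\frac{k}{2L-k}\binom{2L-k}{L}2^{-(2L-k)}\ge(2L)^{-2}e^{-k^2/L}. \tag{10}
$$
For a list $\Lambda$ of $k$ labels, let $Q_L(\Lambda)$ be the law of the words of a forest with these root labels, conditioned on $E_{k,L}$.

Replace the maximal subtrees of a block by any $k$ trees with $L$ leaves in total. This changes $\xi$ only inside the block and preserves $\sum\xi_t$ there, so it preserves probability. Consequently, given the derivation above these subtrees, disjoint blocks are independent conditioned forests, with word laws $Q_L(\Lambda(\mathcal B))$. The same holds inside a forest with prescribed roots. In particular,
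$$
Q_{nL}(\Lambda)=\mathbb E\big[Q_L(\Lambda_1)\otimes\dots\otimes Q_L(\Lambda_n)\big], \tag{11}
$$
where the $\Lambda_i$ are the states of the blocks $\mathcal B_i=((i-1)L,iL]$ in the conditioned forest with roots $\Lambda$.

The *reach* $R(\mathcal B)$ is the leftmost leaf of the lowest resetting common ancestor of leaves $t$ and $t+L$. For $u\le t$, the event $\{R(\mathcal B)>u\}$ is determined by $\zeta_{u+1},\dots,\zeta_{t+L}$. On that event, so is $\Lambda(\mathcal B)$.

Let $m(\mathcal B)\le L$ be the number of right-hanging trees of leaf $t$ that meet $\mathcal B$. Given $\zeta_{>t}$, the resetting ancestor just defined lies on average at most $2m(\mathcal B)+2$ steps up the spine. The difference $t-R(\mathcal B)$ is the total number of leaves of the left-hanging trees up to that ancestor. Since $\mathbb E\min(1,\ell/j)\le C/\sqrt j$, we obtain for $u<t$
$$
\mathbb P\big(R(\mathcal B)\le u\mid\zeta_{>t}\big)\le\frac{C\,m(\mathcal B)}{\sqrt{t-u}}. \tag{12}
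$$
For $i>j$, let $G_i^j$ be the indicator of $R(\mathcal B_i)\le jL$. By (1) and (12), $\mathbb EG_i^j\le C/\sqrt{i-j}$.

The next lemma is the main estimate. It shows that the state of a large block has little total influence on the individual states of its parts, whatever labels it contains.

**Lemma 10.** Let $n\ge2$ be a power of two and let $\Lambda$ be any list of $k\le nL$ labels. The states in (11) satisfy
$$
\Big(\sum_{i=1}^n\|\operatorname{law}(\Lambda_i)-p_L\|_1^2\Big)^{1/2}\le C(\log n)^{3/2}\log\frac2{\mathbb P(E_{k,nL})}.
$$

*Proof.* Take functions $\phi_i$ of the state with $|\phi_i|\le y_i$ and $\sum y_i^2=1$. By duality, it suffices to bound the mean of $\sum_i[\phi_i(\Lambda_i)-p_L(\phi_i)]$.

Realize the forest as the first $k$ right-hanging trees of leaf $0$, with the same seeds and with root labels $\Lambda$, and condition on $E=E_{k,nL}$. If $G_i^0=0$, then $\Lambda_i$ equals the stationary state $\Lambda(\mathcal B_i)$.

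We first work without conditioning. For $j=i_0<i_1\le\dots\le i_p$,
$$
\mathbb E\prod_{l=1}^pG^j_{i_l}\le\prod_{l=1}^p\frac{C}{\sqrt{1+i_l-i_{l-1}}}.
$$
Indeed, after repeated indices are dropped, $G^j_{i_l}\le G^{i_{l-1}}_{i_l}$, and the latter variables depend on disjoint sets of blocks. Summing over $i_p,\dots,i_1$ in turn with Cauchy–Schwarz gives, for any set $J\subset(j,n]$,
$$
\mathbb E\Big(\sum_{i\in J}y_iG_i^j\Big)^p\le p!\,\big(v\|y_J\|_2\big)^p,\qquad v=C\sqrt{\log n}. \tag{13}
$$

If $G_i^0=0$, let $J_i$ be the smallest dyadic interval of block indices containing both $i$ and the block of $R(\mathcal B_i)$. Define
$$
S_J=\sum_{i\in J}\phi_i(\Lambda(\mathcal B_i))\,\mathbf 1_{G_i^0=0,\ J_i=J}.
$$
This depends only on the $\zeta$'s in the blocks of $J$. A contributing $i$ lies in the right half of $J$ and reaches across its midpoint. Thus $|S_J|$ obeys the moment bound (13). Expanding the exponential,
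$$
\mathbb E\,e^{(S_J-\mathbb ES_J)/(4v)}\le e^{\|y_J\|_2^2/2}.
$$
Dyadic intervals of equal length are disjoint, so their $S_J$ are independent. Hence $D_l=\sum_{|J|=2^l}(S_J-\mathbb ES_J)$ satisfies $\mathbb Ee^{D_l/(4v)}\le2$. By (13), the same bound holds for $D_0=\sum_iy_iG_i^0$.

Jensen's inequality now gives $\mathbb E[D_l\mid E]\le4v\log(2/\mathbb P(E))$ for each $l\ge0$. On $E$,
$$
\sum_i\big[\phi_i(\Lambda_i)-p_L(\phi_i)\big]\le\sum_{l=0}^{\log_2n}D_l+\mathbb ED_0 ,
$$
and $\mathbb ED_0\le v$. Taking conditional means proves the lemma. ∎

### C. Renormalization

Call the scale $L$ *$(\delta,\varepsilon)$-quiet* if there are a law $\mu_L$ on strings of length $L$, probability densities $1+\phi_\Lambda$ with respect to $\mu_L$, and a function $e(k)$, such that
$$
|\phi_\Lambda|\le\delta,\qquad\|Q_L(\Lambda)-(1+\phi_\Lambda)\mu_L\|_1\le e(k)
$$
for every list $\Lambda$ of length $k\le L$, and $\mathbb E\,e(k(\mathcal B))\le\varepsilon$.

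This notion is adapted from approximate differential privacy, and the next step resembles the composition and amplification arguments of that subject [18]. By Proposition 9(a), the scale $1$ is $(\theta,0)$-quiet.

**Lemma 11.** There are absolute constants $C_0,c_0>0$ with the following property. Let $L$ be $(\delta,\varepsilon)$-quiet, let $n\ge2$ be a power of two, and let $g\ge1+\log(nL)$. Suppose that $C_0(n^2+g^5)\delta\le1$. Then $nL$ is $(C_0g^5\delta,\ n\varepsilon+C_0e^{-c_0g})$-quiet.

*Proof.* Replace $\mu_L$ by the $p_L$-average of the laws $(1+\phi_\Lambda)\mu_L$. At the price of replacing $\delta$ by $3\delta$, we may then assume $\sum_\Lambda p_L(\Lambda)\phi_\Lambda=0$ pointwise. Set $\mu_{nL}=\mu_L^{\otimes n}$.

For lists with $k>g\sqrt{nL}$, take the new $\phi_\Lambda$ to be zero and the error to be $2$. By (9), their contribution to the mean error is at most $Ce^{-cg}$.

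For the other lists, replace each factor in (11) by its approximation. The error is at most $\mathbb E[\sum_ie(k(\mathcal B_i))\mid E_{k,nL}]$. This depends only on $k$, and its stationary average over $k$ is at most $n\varepsilon$.

Write $z_i$ for the string in block $i$. The resulting density is
$$
F=\mathbb E\prod_i\big(1+\phi_{\Lambda_i}(z_i)\big)=1+\sum_i\bar\phi_i(z_i)+O(n^2\delta^2),\qquad\bar\phi_i=\mathbb E\phi_{\Lambda_i}.
$$
Under $\mu_{nL}$, the summands are independent and centred. They satisfy $|\bar\phi_i|\le3\delta\|\operatorname{law}(\Lambda_i)-p_L\|_1$. Lemma 10 and (10) give $(\sum_i\|\bar\phi_i\|^2)^{1/2}\le Cg^4\delta$.

By Hoeffding's inequality, $|F-1|\le Cg^5\delta$ outside a set of $\mu_{nL}$-measure $2e^{-g^2/2}$. Also $|F-1|\le2$ everywhere. To define the new $\phi_\Lambda$, replace $F-1$ by zero on the exceptional set and subtract the mean. This at most doubles the bound and adds an error of at most $8e^{-g^2/2}$. ∎

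*Proof of Theorem 2.* Choose a power of two $n\in[N^{\kappa/4},2N^{\kappa/4}]$, and let $g=\log^2N$. Starting from the scale $1$, apply Lemma 11 a total of $\lceil(8/\kappa)\sqrt{\log N}\rceil$ times. The accumulated factors $C_0g^5$ amount to $N^{o(1)}$, and $\log L=O((\log N)^{3/2})$, so the hypotheses hold at every step. We reach a $(\delta,\varepsilon)$-quiet scale $L$ with
$$
\log L\ge2(\log N)^{3/2},\qquad\delta\le N^{-2\kappa+o(1)},\qquad\varepsilon\le CLe^{-c_0g}\le L^{-3}.
$$

Let $Q=Q_L(\Lambda)$ and $Q'=Q_L(\Lambda')$ for two lists of the same length $k$. Proposition 9(a) gives $Q\le4^LQ'$. Put $q=(1+\delta)/(1-\delta)$. Using $y\log y\le(y-1)(1+\log y)$ for $y\ge1$, we get
$$
D_{\rm KL}(Q\|Q')\le\log q+(1+L\log4)\sum(Q-qQ')_+\le3\delta+CL\,e(k). \tag{14}
$$

The past words are generated from $\zeta_{\le0}$ and independent emission noise, so $I(K)\le I(\zeta_{\le0};w^+)$. By convexity, this is at most the mean divergence between the laws of $w^+$ given two independent copies of $\zeta_{\le0}$. Extend the window to a whole number of blocks. Both laws are then mixtures of products of block laws.

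Couple the two mixtures by using the same $\zeta_{>0}$. The two states of $\mathcal B_i$ then have the same length, and they coincide unless $G_i^0=1$. Joint convexity and (14) give
$$
I(K)\le\sum_{i\le\lceil K/L\rceil}\mathbb E\Big[G_i^0\big(3\delta+CL\,e(k(\mathcal B_i))\big)\Big].
$$
By (12), the $i$th term is at most $C(\delta+L^2\varepsilon)/\sqrt i$; for $i=1$ this is immediate. Therefore $I(K)\le N^{-\kappa}(1+\sqrt{K/L})$, and the theorem follows with $c=\kappa/2$. ∎

## V. LARGE VOCABULARY

When the labels of the leaves are read directly, rare stretches of the spine can carry more information than it costs to locate them.

*Proof of Theorem 3.* The upper bound is (4). For the lower bound, put
$$
u=\frac1{2\sqrt x},\qquad z_1=\frac2{\sqrt3},\qquad\lambda=(z_1-u)^2 .
$$
Since $\sqrt3/2<u<\sqrt2$, we have $\lambda<1/12$.

*Special rules.* Call a rule *special* if $X_{abc}-2uz_1\log N\in[0,1]$. Rules are special independently, with probability $N^{-4/3+o(1)}$. Call a symbol $a$ *good* if $Z_a\le10\,\mathbb EZ_a=10N^{2+u^2}$. Symbols are good independently, with probability at least $9/10$. With probability tending to one, the following hold.

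1. Every row has $N^{2/3+o(1)}$ special rules. At most six of them share a given left child or a given right child.
2. For any $a,b$ and any two sides, at most $N^{1/3+o(1)}$ paths of two special rules lead from $a$ to $b$.
3. In every row and for either side, at least half of the special rules have a good child on that side.
4. Every special rule has probability between $N^{-C}$ and $N^{-\lambda-2/3+o(1)}$. In a good row its probability is at least $N^{-\lambda-2/3}/10$.

Statements 1 and 2 follow from binomial tail bounds and a union bound. For statement 2, the intermediate symbols other than $a$ qualify independently, each with probability $N^{-2/3+o(1)}$. Statement 3 follows from Hoeffding's inequality after conditioning on the row. Statement 4 follows from (B1) below, the definition of a good symbol, and $\max X\le C\log N$.

*Successful segments.* Fix a large even $k$, and cut the spine into segments of $k$ steps. Below, $C$ does not depend on $k$, and $N$ is large given $k$. A segment is a *success* if its sides alternate in a prescribed order, its hanging trees are single leaves, and its rules are all special. It then contributes $k/2$ consecutive words to each side of the text.

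Let $p$ be the probability of a success. Following special rules through good symbols gives
$$
p\ge N^{-\lambda k-C}. \tag{15}
$$

There are at most $N^{2k/3+C}$ possible successes. Given its top label, each has probability at most $N^{-(\lambda+2/3)k+1}$.

Given the top label and the left words, at most $N^{k/6+2}$ successes remain. To see this, pair each step that emits to the right with the step below it, which emits to the left, and apply statement 2. At most two steps are unpaired. With (15), the string of left words therefore has maximal probability $N^{-k/2+C}$ conditionally on success. The same holds on the right.

Let $U$ and $V$ list the left and right strings of the successes among the first $n$ segments. Condition on which segments succeed and on the labels at their endpoints. The segments are then independent, and the two endpoint labels reduce the entropy of each by at most $2\log N$. Hence $H(U)$ and $H(V)$ are at least $np(k/2-C)\log N$. Counting successes gives
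$$
H(U,V)\le np(2k/3+C)\log N+\log(n+1).
$$
Thus
$$
I(U;V)\ge np\,(k/3-C)\log N-\log(n+1). \tag{16}
$$

*Locating the successes.* To code $U$ given $w^-$, give the number of successes and the gaps between their strings. A gap of $j$ words can be coded with length $\log(2/p^2)+2\log(1+p^2j)$.

The function $\log(1+p^2j)$ is subadditive in $j$, and the tail of $\ell$ gives $\mathbb E\log(1+p^2\ell)\le Cp$. The second terms therefore have total mean at most $Cnkp$. By (15),
$$
H(U\mid w^-)\le np\,(2\lambda k+C)\log N+\log(n+1). \tag{17}
$$

The same code recovers $V$ from $w^+$ unless the right-hanging trees of these segments have more than $K$ leaves. This has probability at most $Cnk/\sqrt K$. In that case we flag the failure and spell out $V$, at cost at most $nk\log N$. With $n=\lfloor p\sqrt K/k^2\rfloor$, the extra mean cost is at most $Cnp\log N+\log2$.

Combining (3), (16) and (17),
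$$
I(K)\ge np\,\big[(\tfrac13-4\lambda)k-C\big]\log N-O(\log K).
$$
The bracket is positive for large $k$, because $\lambda<1/12$. ∎

## VI. CONCLUSION

When a document is one critical tree, a typical frozen grammar obeys Hilberg's law, under the surface conditions of Theorem 1. The exponent is $1/2$ throughout the frozen phase. Temperature enters only through the amplitude, which diverges as $4/[\sqrt\pi(1-\sqrt{8x})]$ at the transition. In the grammar-mixture model of Ref. [9], the excess predictive entropy instead decays as $K^{\sqrt{8x}-1}$ at leading order. The two ways of modelling documents therefore make different predictions. We have not compared them on data.

The vocabulary also matters. On a slowly growing alphabet, memory at polynomial scales ends at $x=1/8$. With one word per symbol, square-root growth extends at least to $x=1/3$, a value that is not among the thresholds of Refs. [9, 10].

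Three questions remain open. Theorem 2 makes the coefficient of $\sqrt K$ smaller than every power of $N$, but does not show that it is exactly zero at finite $N$. We conjecture, but have not proved, that $1/3$ is the sharp threshold in Theorem 3. Finally, our proofs use normalized rows and do not cover model W.

## APPENDIX A: FROZEN ROWS

We prove Lemma 5.

For $x<1/8$, the ranked entries of a row converge in law to the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,0)$. This is the classical low-temperature limit of the Random Energy Model [19]. A size-biased pick from $\mathrm{PD}(\alpha,0)$ has law $\mathrm{Beta}(1-\alpha,\alpha)$ [20], and the mean of its negative logarithm is $\psi(1)-\psi(1-\alpha)$.

The first two claims follow by uniform integrability once we show that
$$
\mathbb E\sum_{b,c}M_{1bc}^{\,s}\le C\qquad\text{for some }s<1. \tag{A1}
$$
Fix $\alpha<s'<s<1$. Let $\bar F$ be the tail function of one weight $X$, and put $m_0=s'/(2\tilde\epsilon_d)$. We claim that for all real $m$,
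$$
\mathbb E\big[e^{s(X-m)};X<m\big]\le C\big(\bar F(m)+N^{-2}\big). \tag{A2}
$$
For $m\le0$ this is clear. For $0\le m\le m_0$, the Gaussian density at $m-t$ is at most $e^{s't}$ times the density at $m$, for $t\ge0$, and the density at $m$ is at most $C\bar F(m)$. For $m>m_0$, the left side is at most its value at $m_0$ plus $\bar F(m_0)$, and $\bar F(m_0)\le N^{-s'^2/(4x)}\le N^{-2}$. This proves (A2).

The largest entry of the row contributes at most one to (A1). For each other entry, apply (A2) with $m$ equal to the maximum of the remaining $N^2-1$ weights. This maximum satisfies $\mathbb E\bar F(m)=N^{-2}$. Summing over the $N^2$ entries proves (A1).

For the last claim, fix a small $q>0$. Let $S$ be the set of words for which $Y_{1B}$ exceeds the upper $q$-quantile of its law. As $T\to\infty$, at least $qT/3$ of the $Y_{1B}$ exceed the upper $q/2$-quantile, with probability tending to one. The two quantiles differ by $c_q/\sqrt{\tilde\epsilon_s}$ for some $c_q>0$. Hence the mass of $O_1$ outside $S$ is at most $(3/q)e^{-c_q/\sqrt{\tilde\epsilon_s}}$, which tends to zero. The expected mass of $O_2$ on $S$ is $q$. Let $q\to0$. ∎

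## APPENDIX B: TYPICAL GRAMMARS ABOVE FREEZING

We prove Lemma 8. All statements about the grammar hold with probability tending to one.

### 1. Heavy and light rules

Put $u=1/(2\sqrt x)<\sqrt2$ and write $X_{abc}=2uz_{abc}\log N$. For fixed $s>0$, $\mathbb P(z_{abc}>s)=N^{-s^2+o(1)}$. By binomial concentration, every row has $N^{2-u^2+o(1)}$ entries with $z>u$. Thus
$$
\min_aZ_a\ge N^{2+u^2-o(1)}. \tag{B1}
$$

Choose $z_0$ strictly between $\sqrt2$ and $(2+u^2)/(2u)$. Call a rule *heavy* if $z>z_0$, and *light* otherwise. For some $h\in(0,1)$, rules are heavy independently with probability at most $N^{-2-h}$, and every light rule has $M_{abc}\le N^{-h}$.

Put $n_0=\lceil2/h\rceil$. First moments give three facts:

- There are at most $N^{1-h/2}$ heavy rules.
- No symbol is a child in more than $n_0$ heavy rules.
- No path uses $n_0$ heavy rules in succession.

For the last fact, the expected number of such paths with distinct heads is at most $N(2N^{-h})^{n_0}$. A repeated head would give a simple heavy cycle of some length $j\le n_0$, and the expected number of these is at most $(2N^{-h})^j$.

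Now condition on the sorted rows. Their entries are placed by independent uniform permutations. Permutation distributions are negatively associated, so Chernoff bounds apply as they do for independent variables [21]. For fixed $y_{abc}\in[0,1]$, the sum $\Sigma=\sum_{\rm light}M_{abc}y_{abc}$ therefore satisfies
$$
\mathbb P(|\Sigma-\mathbb E\Sigma|\ge t)\le2\exp\Big(-\frac{N^ht^2}{2\mathbb E\Sigma+t}\Big). \tag{B2}
$$

### 2. Proof of (i)

By convexity, we may take $f$ and $g$ with values $\pm1$. For signs $e_a$, apply (B2) with $y_{abc}=(1+e_af(b)g(c))/2$ and $t=N^{1-h/3}$. The failure probability is at most $2\exp(-N^{1+h/3}/3)$, which allows a union bound over the $8^N$ choices of $e,f,g$.

Rows containing a heavy rule add at most $2N^{-h/2}$ to the average. With $\beta=h/4$, we obtain
$$
\big\langle|M(f,g)-\langle f\rangle\langle g\rangle|\big\rangle\le N^{-\beta}\|f\|\|g\|. \tag{B3}
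$$

### 3. Proof of (ii)

For each side $d$, split $P_d=P_d^{\rm light}+P_d^{\rm heavy}$. For all sets of symbols with $|S'|\le|S|\le N^{1-\beta/3}$,
$$
\sum_{a\in S'}P_d^{\rm light}(a,S)\le|S|N^{-\beta/4}.
$$
Indeed, the mean is at most $|S|N^{-\beta/3}$, and the bound from (B2) outweighs the at most $(N+1)^{2|S|}$ choices of sets of each size. Consequently, for every such $S$ there are sets $S_1,S_2$ with
$$
\begin{aligned}
P_d^{\rm light}\mathbf 1_S&\le\mathbf 1_{S_1}+N^{-\beta/8}, &\qquad |S_1|&\le N^{-\beta/8}|S|,\\
P_d^{\rm heavy}\mathbf 1_S&\le\mathbf 1_{S_2}, & |S_2|&\le n_0|S|.
\end{aligned}
\tag{B4}
$$

Take $k_0=1+n_0\lceil9/\beta\rceil$, and normalize $\|f_0\|=\|g_i\|=1$. By (B3) and Markov's inequality, $|f_1|\le N^{-\beta/2}+2\cdot\mathbf 1_S$ for a set with $|S|\le2N^{1-\beta/2}$.

For $i\ge1$ we have $\langle f_i\rangle=0$. So (B3) gives $|f_{i+1}|\le P_{d_i}|f_i|+2^iN^{-\beta}$, where $d_i$ is the side occupied by $f_i$. It remains to bound $P_{d_{k_0-1}}\cdots P_{d_1}\mathbf 1_S$.

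Expand this product into light and heavy factors. Terms with $n_0$ consecutive heavy factors vanish. Every other term has at least $9/\beta$ light factors. Apply (B4) repeatedly to such a term. The sets stay below size $N^{1-\beta/3}$, and the last has size at most $CN\cdot N^{-9/8}<1$, so it is empty. Only the additive errors remain, and $\|f_{k_0}\|\le CN^{-\beta/8}$.

Both parts of the lemma follow with $\eta=\beta/9$. ∎

## REFERENCES

[1] C. E. Shannon, Bell Syst. Tech. J. **30**, 50 (1951).

[2] W. Hilberg, Frequenz **44**, 243 (1990).

[3] W. Bialek, I. Nemenman, and N. Tishby, Neural Comput. **13**, 2409 (2001); J. P. Crutchfield and D. P. Feldman, Chaos **13**, 25 (2003).

[4] C. Scheibner, L. M. Smith, and W. Bialek, arXiv:2512.24969.

[5] Ł. Dębowski, arXiv:2512.13491.

[6] F. Cagnetta, A. Raventós, S. Ganguli, and M. Wyart, arXiv:2602.07488.

[7] E. De Giuli, Phys. Rev. Lett. **122**, 128301 (2019).

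[8] K. Nakaishi and K. Hukushima, Phys. Rev. Research **4**, 023156 (2022).

[9] E. De Giuli, *Scaling limit of the Random Language Model*, arXiv:2606.28105.

[10] A. Giorlandino, E. De Giuli, and S. Goldt, *Phase structure of the Random Language Model*, arXiv:2606.28103.

[11] R. Movassagh and P. W. Shor, Proc. Natl. Acad. Sci. USA **113**, 13278 (2016).

[12] S. Gopalakrishnan, arXiv:2305.04951.

[13] H. W. Lin and M. Tegmark, Entropy **19**, 299 (2017).

[14] J. T. Parley, F. Cagnetta, and M. Wyart, arXiv:2602.06065.

[15] R. Bundschuh and T. Hwa, Phys. Rev. Lett. **83**, 1479 (1999).

[16] D. Aldous, Ann. Appl. Probab. **1**, 228 (1991).

[17] C. Bordenave, P. Caputo, and J. Salez, Probab. Theory Relat. Fields **173**, 261 (2019).

[18] C. Dwork, G. N. Rothblum, and S. Vadhan, *Boosting and differential privacy*, FOCS (2010); Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, *Amplification by shuffling*, SODA (2019).

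[19] B. Derrida, Phys. Rev. B **24**, 2613 (1981); A. Bovier, *Statistical Mechanics of Disordered Systems* (Cambridge University Press, 2006), Chap. 9.

[20] J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[21] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983); D. Dubhashi and D. Ranjan, Random Struct. Algorithms **13**, 99 (1998).
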